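# Online Paging with Hidden Costs: Rounding without Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomized algorithms for weighted paging round a fractional solution, and the known constant-loss rounding schemes group the pages by weight. This is the main obstacle when the weights are unknown. Levy, Touitou and Rosenberg (NeurIPS'24) overcame it for i.i.d. costs by rounding with confidence bounds.

We show that rounding needs no information about costs. Every fractional paging algorithm can be rounded online so that, on every single request, the miss probability is at most 24 times the missing fraction. This allows us to handle miss costs that are adversarial and are seen only when paid. We give a polynomial-time algorithm that is constant-competitive, up to an additive term, with the best assignment of eviction rules to pages in hindsight. For i.i.d. costs the same theorem gives ratio $O(\log k)$ and reduces the known additive term from $\tilde O(\sqrt{nT})$ to $O(n\log^2T)$. Finally, we show that knowing the costs does matter when pages have sizes. There the optimal loss of cost-oblivious rounding is $(\log\log k)^{1-o(1)}$, although it is constant for known weights.

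## 1 Introduction

**Online weighted paging.** A cache with $k$ slots serves $T$ requests to $n$ pages, and a miss on page $p$ costs $w_p$. Bansal, Buchbinder and Naor [4] gave an $O(\log k)$-competitive randomized algorithm, matching the lower bound of Fiat et al. [11]. It computes a fractional cache state and rounds it online. To keep the cache feasible, the rounding moves pages whose fractions have not changed. It can afford these moves because it chooses pages that it knows to be cheap.

Levy, Touitou and Rosenberg [14] observed that such knowledge may be unavailable. The cost of a miss in one core's private cache, for example, depends on what other cores have left in a shared cache. They model the costs of each page as i.i.d. samples with an unknown mean, and obtain expected cost $O(\log k)\cdot\mathrm{OPT}+\tilde O(\sqrt{nT})$. Their main technical work is an interface through which the rounding scheme supplies samples and receives confidence bounds.

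**Costs without weights.** In this example, the costs of a page need not follow any fixed distribution. They may change abruptly, and they may be correlated with the requests. Past samples then do not identify any page as cheap. This raises two questions. Does online rounding need to know anything about the costs? And what can be guaranteed when the costs are arbitrary?

### 1.1 Our Results

Our main theorem answers the first question. Write $y_p^t$ for the fraction of page $p$ that a fractional solution is missing after round $t$.

**Theorem 1.1.** *There is a randomized online rounding scheme that sees only the requests and a fractional solution $y$, keeps at most $k$ pages, fetches pages only on request, and satisfies*
$$\Pr[\,p\text{ is not in the cache after round }t\,]\le 24\,y_p^t\qquad\text{for all }p,t.$$
*It uses $O(n)$ arithmetic operations per round.*

The guarantee holds request by request and has no additive term. It therefore preserves the fractional cost up to a constant factor for all weight vectors at once, and for all time-varying costs. To our knowledge, this was not known even for the total number of misses on each page.

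For the second question, let each request have its own hidden cost in $[0,1]$. Some restriction of the benchmark is necessary. Let $k\ge4$ and request $k+1$ pages cyclically. In each block of $\lfloor k/2\rfloor$ requests, give one random request cost $0$ and the others cost $1$. An offline solution can always evict a page whose next request is free, so it pays at most $k+1$. An online algorithm misses in $\Omega(T/k)$ blocks, and its first miss in a block costs at least $1/2$ in expectation.

We therefore fix any $N$ eviction rules, such as all time-to-live values. In hindsight, the benchmark assigns a rule $\pi(p)$, or no rule, to each page. Let $\mathrm{cost}(\pi)$ be the expected cost of the misses that these rules cause. Let $\mathrm{OPT}_\pi$ be the least total weight of further evictions needed to respect the capacity, where the weight of a page is the largest expected cost of a request to it.

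**Theorem 1.2.** *There is a polynomial-time randomized algorithm $\mathrm{ON}$, which sees a cost only when it pays it, such that for every input and every assignment $\pi$,*
$$\mathbb E[\mathrm{ON}]\le O(1)\cdot\mathrm{cost}(\pi)+O(\log k)\cdot\mathrm{OPT}_\pi+O\big(nk\log(N+1)+n\log^2T\big).$$

Two special cases are of particular interest.

- **Adversarial costs.** If $\pi$ respects the capacity by itself, then $\mathrm{OPT}_\pi=0$. The algorithm is constant-competitive with the best such assignment, although there may be exponentially many.
- **I.i.d. costs.** With $N=0$ the bound is $O(\log k)\cdot\mathrm{OPT}+O(n\log^2T)$. This implies the theorem of [14], since $n\le T$. It does not conflict with the $\Omega(\sqrt{nT})$ bandit lower bound, which concerns ratio exactly one.

Our last result concerns *generalized caching*, where pages have integer sizes and the cache has capacity $k$. With known weights, constant-loss rounding is possible [1]. We show that it is impossible without them, and determine the loss up to a lower-order factor.

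**Theorem 1.3.** *For generalized caching, the probability guarantee of Theorem 1.1 can be achieved with $O(\log\log k)$ in place of $24$. Every online rounding scheme needs a factor of*
$$\Omega\!\left(\frac{\log\log k}{(\log\log\log k)^2}\right).$$

### 1.2 Our Techniques

**Repairs that depend only on older items.** Suppose that pages are evicted independently, at a constant multiple of their fractions. The cache will sometimes overflow. Any repair rule then risks evicting a long-lived page eventually, because that page sees arbitrarily many overflows.

We arrange the fractional evictions in order of age. Whether a candidate is used for a repair depends only on the coin tosses of *older* ones. The set of older ones can only shrink, so the bad events for a candidate are nested and no union bound over time is needed.

**Learning through independent probes.** Since the rounding uses no cost information, it can be separated from the learning. An independent threshold evicts each page with probability equal to its fraction, and the fractional algorithm learns only from these evictions. That algorithm combines the update of [4] with a Winnow-style update [15] and importance weighting [2].

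**Exhausting the rounding scheme.** Page sizes let an adversary demand an eviction among the $M$ youngest pages of a set. We first apply pressure to a group of pages until no admissible continuation makes the scheme evict noticeably more of it. We then join two such groups into a larger one that is still fully cached with positive probability, and recurse.

### 1.3 Related Work

Blum, Burch and Kalai [6] round fractional unweighted paging with constant loss. The weighted scheme of [4] is the basis of [14] and remains the standard tool in recent work [7]. Generalized caching is treated in [3, 1]. Bansal, Naor and Talmon [5] combine independent evictions with repairs by weight class, and lose a logarithmic factor.

The closest per-page guarantees are due to Chiplunkar et al. [9]. Their deterministic rounding loses a factor $k$ on every page, and their randomized rounding loses $O(\log n)$ for the min-max objective. Naor et al. [16] give a correlated sampler that loses $O(\log k)$ in total unweighted movement. In offline geometric covering, quasi-uniform sampling [19] also handles arbitrary weights by bounding each selection probability. Our pointer update is the sample coordination rule of Keyfitz [13]. Our treatment of sizes follows the reduction from knapsack covering to priority covering in [8].

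Learning-based paging algorithms compete with an explicit list of policies [6], use several predictors [10], or compete with the best static cache [18]. Listing all the assignments of Theorem 1.2 as experts would take exponential time. Bounds that combine a competitive ratio with regret have also been obtained for packet scheduling [12].

## 2 Preliminaries

Let $p_t$ be the page requested in round $t$, and let $P_t=\{p_1,\dots,p_t\}$. We assume $2\le k<n\le T$. Theorem 1.2 takes $T$ to be known, as in [14].

An oblivious adversary fixes the requests and the distributions of independent costs $c_t\in[0,1]$. Point masses are allowed, so every fixed cost sequence is included. Put $\mu_t=\mathbb E[c_t]$ and $w_p=\max\{\mu_t:p_t=p\}$. The cache starts empty, and round $t$ proceeds as follows.

- Page $p_t$ is requested.
- If it is absent, the algorithm fetches it, pays $c_t$ and sees $c_t$.
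- The algorithm may evict any pages other than $p_t$. At most $k$ pages may remain.

An *interval* of a page runs from one request to it until the next, or until the input ends.

**Rules.** A rule is a deterministic online procedure that reads the requests and flags pages. A flag stays until the page is next requested, and $p_t$ carries no flag at the end of round $t$. Let $F_p\subseteq\{1,\dots,N\}$ be the set of rules currently flagging $p$. Rule $0$ never flags anything.

An assignment $\pi$ maps pages to $\{0,\dots,N\}$. We define $\mathrm{cost}(\pi)$ as the sum of $\mu_t$ over requests that find $p_t$ flagged by $\pi(p_t)$. Consider valid offline schedules that evict each page $p$ as soon as $\pi(p)$ flags it, and call their other evictions *extra*. Then $\mathrm{OPT}_\pi$ is the minimum total weight of extra evictions in such a schedule.

For $N=0$ and i.i.d. costs, $\mathrm{OPT}_\pi$ is the optimum of [14]. That paper charges and samples at evictions. Our bound carries over to its model, because each eviction follows a fetch of the same page, and a sample can be stored until the next request.

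## 3 Algorithmic Framework and Analysis Overview

**Fractional paging.** A fractional solution consists of vectors $y^t\in[0,1]^{P_t}$ such that:

1. $\sum_{p\in P_t}(1-y_p^t)\le k$;
2. $y_{p_t}^t=0$;
3. $y_p^t\ge y_p^{t-1}$ for every $p\in P_{t-1}\setminus\{p_t\}$.

Pages not yet requested have $y_p^t=1$. Condition 3 loses no generality. Replacing $y_p$ by its running maximum within the interval preserves conditions 1 and 2, and this maximum is at most the amount of $p$ evicted in the interval.

*Sampling.* Let $q_t=y_{p_t}^{t-1}$, except that $q_t=0$ on the first request to a page. In round $t$ the fractional algorithm receives an independent uniform number $\rho_t\in[0,1)$, and it sees $c_t$ exactly when $\rho_t<q_t$. Its cost is $\mathrm{ONF}=\sum_t\mu_tq_t$.

**Algorithmic components.** Section 4 gives the fractional algorithm.

**Lemma 3.1.** *For every assignment $\pi$, Algorithm 1 satisfies*
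$$\mathbb E[\mathrm{ONF}]\le16\,\mathrm{cost}(\pi)+32\ln(4k)\,\mathrm{OPT}_\pi+O\big(nk\log(N+1)+n\log^2T\big).$$

Section 5 gives the scheme of Theorem 1.1, which has the following consequence.

**Lemma 3.2.** *Every fractional algorithm in this sampling model can be converted online into an integral algorithm with $\mathbb E[\mathrm{ON}]\le25\,\mathbb E[\mathrm{ONF}]+n$.*

Together these lemmas give Theorem 1.2. Section 6 treats page sizes. Complete proofs are in the appendices.

## 4 Algorithm for Fractional Paging with Hidden Costs

Set $\eta=1/(2k)$ and $\Delta=1/T$. Each page has a variable $x_p$, a cost estimate $\hat w_p$, a counter $e_p$, and a score $z_{p,j}$ for each rule $j\ge1$. These determine
$$b_p=\sum_{j\in F_p}z_{p,j},\qquad a_p=x_p+b_p,\qquad y_p=\begin{cases}\min\{1,a_p\}&\text{if }a_p\ge2\eta,\\0&\text{otherwise.}\end{cases}$$
A rule gains score when it offers to free space that is needed. It loses score when its flag precedes a costly request.

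> **Algorithm 1: Fractional algorithm.** In round $t$, with $p=p_t$:
>
> 1. If $p$ is new, set $z_{p,j}=1/N$ for $1\le j\le N$, $\hat w_p=1/T$ and $e_p=0$.
> 2. Otherwise, let $r_t=\min\{x_p-\eta,q_t\}$.
>    - If $\rho_t<q_t$, multiply $z_{p,j}$ by $1-\eta c_t/q_t$ for every $j\in F_p$.
>    - If $\rho_t<r_t$, *feed* $c_t$ to the estimator by setting $e_p\leftarrow\max\{0,e_p+c_t-\hat w_p\}$. If now $e_p>2\ln T$, double $\hat w_p$ and set $e_p=0$.
> 3. Set $x_p=\eta$ and update all flags. In particular, $F_p$ becomes empty.
> 4. While $\sum_{p'\in P_t}(1-y_{p'})>k$, perform the following *step*. Let $U=\{p'\in P_t\setminus\{p\}:a_{p'}<1\}$. For each $p'\in U$, multiply $x_{p'}$ by $1+\Delta/\hat w_{p'}$, and multiply $z_{p',j}$ by $1+\eta\Delta$ for every $j\in F_{p'}$.

### 4.1 Analysis

The estimator is a cumulative-sum test [17]. We use two of its properties.

**Lemma 4.1.** *For every page $p$:*

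*(a) The sum of $c_t-\hat w_p$ over the costs fed to its estimator is $O(\log^2T)$, where $\hat w_p$ is taken just before each update.*

*(b) The final value of $\hat w_p$ is less than $2$ and has expectation at most $4w_p+3/T$.*

*Proof sketch for Lemma 3.1.* In each step, $\sum_{p\in U}a_p$ is at most twice the number of pages of $U$ that the benchmark has evicted. Summed over steps, the first quantity pays for the algorithm's misses. The second is bounded by the benchmark's cost, because $x_p$ and $z_{p,\pi(p)}$ grow geometrically and never exceed $2$. See Appendix A.

## 5 Randomized Rounding

We reduce rounding to the following *selection problem*. In each round some items depart and others arrive, according to a sequence fixed in advance. Item $i$ arrives with a mass $m_i\in(0,1]$ and a subset of $g$ colors. Its departure time is unknown. The algorithm may irrevocably select any present item. Theorem 1.1 needs only $g=1$.

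**Lemma 5.1.** *Algorithm 2 has the following properties.*

*(a) After every round and for every color, the number of selected present items of that color is at least the floor of the total present mass of that color.*

*(b) Item $i$ is ever selected with probability at most $(6+8\ln g)\,m_i$.*

**Algorithm overview.** Let $\lambda=4+8\ln g$. An item is *heavy* if $m_i>1/\lambda$, and *light* otherwise. Order the items by arrival, breaking ties in a fixed way.

For each color separately, lay the present light items of that color along a line, oldest first. Item $i$ occupies $[o_i,o_i+m_i)$, where $o_i$ is the mass of the items *ahead* of it. Let $Y$ be the total length.

A *point* is a pair $(i,\xi)$ with $0\le\xi<m_i$. Its position is $o_i+\xi$, which never increases. For an integer $1\le j\le Y$, *cell $j$* is the set of points with positions in $[j-\frac12,j)$. Each cell has a *pointer*, which is a point and thus moves with its item.

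> **Algorithm 2: Selection.** In each round:
>
> 1. Select every arriving heavy item. *Mark* each arriving light item independently with probability $\lambda m_i$, and select it if it is marked.
> 2. For each color and each $j=1,\dots,\lfloor Y\rfloor$, let $C$ be cell $j$. Let $C'$ be that cell when it was last processed, or $\emptyset$ if it never was.
>    - If pointer $j$ is undefined or lies outside $C$, draw it uniformly from $C\setminus C'$.
>    - If fewer than $j$ marked items are ahead of the item containing pointer $j$, select that item.

**From selection to paging.** Round each positive $y_p$ up to a power of two, and represent $p\in P_t$ by one item of that mass. A page with $y_p=0$ has no item. Whenever the rounded value changes, the old item departs, and a new one arrives if the new value is positive. When an item is selected, its page is evicted if it is still cached.

## 6 Pages of Different Sizes

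Now page $p$ has an integer size $s_p\in[1,k]$, and the total cached size must be at most $k$. Write $s(S)=\sum_{p\in S}s_p$. As in [3, 1], condition 1 of Section 3 is replaced by the knapsack-cover inequalities
$$\sum_{p\in S}\min\{s_p,D\}\,y_p^t\ge D\qquad\text{for all }S\subseteq P_t\text{ with }D:=s(S)-k>0.\tag{1}$$
Every convex combination of valid cache states satisfies them.

For the upper bound in Theorem 1.3, we apply Lemma 5.1 with one color for each size threshold $2^\ell$.

For the lower bound we use the *stack game* with parameters $L$ and $M$. Each item has a level in $\{1,\dots,L\}$. The *height* is the largest level of a present item, or $0$ if there is none. In one operation, the adversary either deletes any present item, or pushes a new item at level $\text{height}+1\le L$. The algorithm may then irrevocably select present items. Whenever at least $M$ items are present, one of the top $M$ must be selected.

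**Lemma 6.1.** *There is a constant $C$ with the following property. Let $M\ge2$ be a power of two, and let $\ln L\ge CM\ln^2M$. For every randomized online algorithm there is a fixed sequence of operations after which some present item is selected with probability greater than $1/4$.*

Appendix C proves this lemma and encodes the game as a caching instance in which every item has fraction $1/M$.

## 7 Conclusions

For pages of equal size, rounding can be separated completely from the costs. Any fractional learning algorithm in the model of Section 3 therefore becomes an integral one with constant loss, even for adversarial costs. For pages of different sizes, the same separation costs roughly $\log\log k$.

Several questions remain. We have not optimized the constant $24$, and the bounds in Theorem 1.3 differ by a factor of $O((\log\log\log k)^2)$. Our lower bound concerns rounding, so it does not limit algorithms designed in other ways. Finally, our costs do not react to the algorithm's own misses, as they would in a full model of a shared cache.

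## A Analysis of the Fractional Algorithm

**Proof of Lemma 4.1.** Once $\hat w_p\ge1$, the counter cannot grow. Hence $\hat w_p<2$, and it takes at most $\log_2T+2$ values. While one value is in use, the sum of $c_t-\hat w_p$ is at most the counter, which is at most $2\ln T+1$. This proves (a).

Let $J_t$ indicate that $c_t$ is fed to the estimator of $p$. It is determined by the past and by $\rho_t$, which are independent of $c_t$. If $p_t=p$, then $\mathbb E[e^{c_t}]\le1+(e-1)\mu_t\le e^{2w_p}$. So for each starting round $s$, the process
$$\exp\Big(\sum_{t=s}^{t'}J_t(c_t-2w_p)\Big)$$
is a nonnegative supermartingale in $t'$.

By Ville's inequality and a union bound over $s$, all the sums in the exponent are at most $2\ln T$ with probability at least $1-1/T$. A positive counter equals the sum of $c_t-\hat w_p$ over a run of consecutive fed costs. On this event, therefore, no estimate of at least $2w_p$ is doubled, and $\hat w_p\le\max\{1/T,4w_p\}$. Outside the event $\hat w_p<2$, which proves (b). ∎

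**Proof of Lemma 3.1.**

*Validity.* Within an interval of $p$, the estimate $\hat w_p$ is fixed, and $x_p$, $F_p$ and the scores only grow. Hence $y_p$ only grows. Line 3 gives $a_{p_t}=\eta$, so $y_{p_t}=0$.

A step multiplies only variables smaller than $1$, by factors of at most $2$. Thus $x_p,z_{p,j}\le2$ at all times. Since $\ln(1+u)\ge u/2$ on $[0,1]$, the number $\nu$ of steps in an interval for which $p\in U$ satisfies
$$\nu\Delta\le2\hat w_p\ln(4k).\tag{2}$$
The set $U$ only shrinks within a round, and the loop condition fails when $U$ is empty. So each round ends with a feasible solution after $O(T\log k)$ steps.

*Comparison with the benchmark.* Fix a schedule attaining $\mathrm{OPT}_\pi$. Using the values before each step, define
$$A_x=\Delta\sum_{\text{steps}}\sum_{p\in U}x_p,\qquad A_b=\Delta\sum_{\text{steps}}\sum_{p\in U}b_p,\qquad B=\Delta\sum_{\text{steps}}|U\setminus C^*|,$$
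where $C^*$ is the schedule's cache at the end of the current round.

In a step, put $h=|U|+1-k$. The loop condition says that $\sum_{p\in U}y_p<h$. Hence $h\ge1$ and $|U|\le hk$. Every $p\in U$ has $a_p\le y_p+1/k$, so $\sum_{p\in U}a_p\le2h$. Since $p_t\in C^*$, we also have $|U\setminus C^*|\ge h$. Therefore
$$A_x+A_b\le2B.\tag{3}$$

*Bounding $B$.* A page of $U\setminus C^*$ is either flagged by its assigned rule or has had an extra eviction in its current interval. Let $B_1$ and $B_2$ be the contributions of these two cases.

Put $\hat c_t=\mathbb 1[\rho_t<q_t]\,c_t/q_t$, with $\hat c_t=0$ if $q_t=0$. Then $\mathbb E[\hat c_t]\le\mu_t$. Also $\eta\hat c_t\le1/2$, because a positive $q_t$ is at least $2\eta$.

Consider a page with $\pi(p)\ne0$. The value $\ln z_{p,\pi(p)}$ starts at $-\ln N$ and ends at most at $\ln2$. It rises by at least $\eta\Delta/2$ in each step in which $p$ contributes to $B_1$. It falls only at requests that find $p$ flagged by $\pi(p)$, and then by at most $2\eta\hat c_t$. Summing over pages gives
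$$\mathbb E[B_1]\le4\,\mathrm{cost}(\pi)+O(nk\log(N+1)).\tag{4}$$
The extra evictions form a fixed set of size at most $T$, and estimates never decrease. By (2) and Lemma 4.1(b),
$$\mathbb E[B_2]\le2\ln(4k)\,(4\,\mathrm{OPT}_\pi+3).\tag{5}$$

*Bounding the algorithm's cost.* Let $\beta_t$ be the value of $b_{p_t}$ at the start of round $t$ if $q_t>0$, and let $\beta_t=0$ otherwise. Set $r_t=0$ on first requests. Then
$$q_t\le2(r_t+\beta_t).\tag{6}$$
This is immediate if $r_t=q_t$. Otherwise $q_t>0$ and $r_t+\beta_t=a_{p_t}-\eta\ge a_{p_t}/2\ge q_t/2$.

The initial scores sum to $n\,\mathbb 1[N>0]$, and the steps add $\eta A_b$ to this sum. Given the past, line 2 of round $t$ removes $\eta\mu_t\beta_t$ in expectation. Scores are nonnegative, so
$$\mathbb E\sum_t\mu_t\beta_t\le\mathbb E[A_b]+2nk\,\mathbb 1[N>0].\tag{7}$$
The interval that ends in round $t$ contributes exactly $\hat w_{p_t}(x_{p_t}-\eta)\ge\hat w_{p_t}r_t$ to $A_x$. Given the past, $c_t$ is fed with probability $r_t$. Lemma 4.1(a) therefore gives
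$$\mathbb E\sum_t\mu_tr_t\le\mathbb E\sum_t\hat w_{p_t}r_t+O(n\log^2T)\le\mathbb E[A_x]+O(n\log^2T).\tag{8}$$
By (3) and (6)–(8),
$$\mathbb E[\mathrm{ONF}]\le4\,\mathbb E[B]+4nk\,\mathbb 1[N>0]+O(n\log^2T).$$
Substituting (4) and (5) completes the proof. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 5.1

**Part (a).** Fix a color and a round, and let $h=\lfloor Y\rfloor$. Light items have length at most $1/4$, and consecutive cells are $1/2$ apart. So pointers $1,\dots,h$ lie in distinct items, in that order along the line.

Let $j\le h$ be the largest index such that at least $j$ marked items are ahead of the item of pointer $j$. Put $j=0$ if there is no such index. These $j$ marked items are selected, and so are the items of pointers $j+1,\dots,h$. This gives $h$ distinct selected light items. Each heavy item adds one to the count and at most one to the mass, which proves (a).

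**Part (b).** The claim is trivial for heavy items. Fix a light item $i$, one of its colors, and an index $j$.

*The pointer.* Let $C_1,C_2,\dots$ be the values of cell $j$ in the rounds in which it is processed, and let $C_0=\emptyset$. For $r\ge1$, the set $C_r$ is deterministic, has measure $1/2$, and is a finite union of half-open intervals.

For $r\ge2$ we thus have $|C_{r-1}\setminus C_r|=|C_r\setminus C_{r-1}|$, and this measure is positive whenever a redraw is required. By induction, the pointer is uniform on $C_r$ after its $r$-th update. That update draws a new pointer in a given set $A\subseteq C_r\setminus C_{r-1}$ with probability $2|A|$.

Positions never increase and departures are final, so a point that leaves the cell never returns. The sets $C_r\setminus C_{r-1}$ are therefore disjoint, and
$$\Pr[\text{pointer }j\text{ ever lies in item }i]\le2m_i.\tag{9}$$

*The marks.* Consider the last round in which cell $j$ is processed and meets item $i$. If there is no such round, this pointer cannot select $i$. Let $O$ be the set of items ahead of $i$ in that round. It is a deterministic set of mass at least $j-3/4$.

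Every item of $O$ was also ahead of $i$ in all earlier rounds in which $i$ was present. So pointer $j$ can select $i$ only if the number $Z$ of marked items in $O$ is at most $j-1$. Using $1-1/e\ge1/2$ and $\lambda\ge4$,
$$\Pr[Z\le j-1]\le e^{j-1}\,\mathbb E[e^{-Z}]\le\exp\Big(j-1-\frac\lambda2\Big(j-\frac34\Big)\Big)\le e^{-\lambda/8}e^{-(j-1)}.\tag{10}$$

The pointers are independent of the marks. Multiplying (9) and (10), and summing over colors and indices, gives
$$\Pr[i\text{ is selected}]\le\lambda m_i+\frac{2g\,e^{-\lambda/8}}{1-1/e}\,m_i=\Big(\lambda+\frac{2e^{-1/2}}{1-1/e}\Big)m_i\le(\lambda+2)m_i.\qquad∎$$

### B.2 Proof of Theorem 1.1

Apply the reduction of Section 5 with $g=1$. The present items belong to distinct pages other than $p_t$. Their total mass is at least $\sum_{p\in P_t}y_p^t\ge|P_t|-k$. By Lemma 5.1(a), at least $|P_t|-k$ of these pages are absent, so the cache is valid.

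Page $p\in P_t$ is absent after round $t$ only if one of the items created in its current interval has been selected. Their masses are distinct powers of two, each less than $2y_p^t$, so they sum to at most $4y_p^t$. Lemma 5.1(b) now gives the bound $24y_p^t$.

For the running time, order the points lexicographically by item and offset. Then $C\setminus C'$ is the part of $C$ that comes after all of $C'$. It suffices to store, for each cell, its pointer and its previous right endpoint. A linear scan of the at most $n$ present items performs all updates. ∎

### B.3 Proofs of Lemma 3.2 and Theorem 1.2

Run the scheme of Theorem 1.1 on the output of the fractional algorithm. In addition, draw an independent uniform threshold $\rho$ at the start of each interval of each page $p$, and evict $p$ as soon as $y_p>\rho$. The real cache is a subset of the scheme's cache, so it is valid.

When the interval ends in round $t$, give its threshold to the fractional algorithm as $\rho_t$. If $\rho_t<q_t$, the page is absent, so $c_t$ is observed and can be passed on. All other observed costs are ignored.

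The fractional algorithm does not read a threshold before its interval ends. Its run therefore has the distribution specified in Section 3, and it is independent of the rounding scheme's coins.

Condition on the thresholds, the costs and any coins of the fractional algorithm. The fractional solution is then fixed. By Theorem 1.1, the expected cost of a request that is not a first request is at most $c_t(24q_t+\mathbb 1[\rho_t<q_t])$. Since $c_t$, $\rho_t$ and $q_t$ are independent, this quantity has expectation $25\mu_t\mathbb E[q_t]$. First requests cost at most $n$ in total, which proves Lemma 3.2.

Theorem 1.2 follows by combining this with Lemma 3.1. By (2), the algorithm performs a number of arithmetic operations and rule evaluations polynomial in $n$, $N$ and $T$. ∎

## C Proofs from Section 6

### C.1 Upper Bound in Theorem 1.3

Evict every page with $y_p\ge1/4$. Represent each page with $0<y_p<1/4$ by an item whose mass is $4y_p$ rounded up to a power of two. Replace items and evict their pages as in Section 5. Give the item every color $\ell\ge0$ with $2^\ell\le s_p$, so that $g=\lfloor\log_2k\rfloor+1$.

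The items created so far in the current interval of $p$ have total mass at most $16y_p$. Hence $p$ is absent with probability at most $16(6+8\ln g)\,y_p$. This bound is trivial when $y_p\ge1/4$.

For validity, let $S=\{p\in P_t:y_p<1/4\}$, and suppose that $D=s(S)-k>0$. For a positive integer $s$, define
$$f(s)=\sum_{\ell\ge0:\ 2^\ell\le\min\{s,D\}}2^\ell,\qquad\text{so that}\qquad\min\{s,D\}\le f(s)\le2s.$$
Let $E\subseteq S$ be the set of pages whose present item is selected. By Lemma 5.1(a) and (1),
$$2s(E)\ge\sum_{p\in E}f(s_p)\ge\sum_{\ell\ge0:\,2^\ell\le D}2^\ell\Big(4\sum_{p\in S:\,s_p\ge2^\ell}y_p-1\Big)\ge4\sum_{p\in S}f(s_p)y_p-2D\ge2D.$$
Thus the cached size is at most $s(S)-D=k$. ∎

### C.2 Proof of Lemma 6.1

Suppose that after every sequence of operations, every present item is selected with probability at most $1/4$. Put $V=4M$.

A *history* is a finite legal sequence of operations. All random variables below are functions of the algorithm's random seed. Our choices depend only on their joint distribution, so every history that we construct is a fixed sequence. A set of items is *clear* if none of them is selected. This event can only shrink as a history is extended.

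**Generators.** An *$(S,\gamma,b)$-generator*, where $S\ge1$, extends any history of height $h\le L-S$ to one of height at most $h+S$, without deleting any item that was present at the start. The new items that remain form a *block* $X$, which may be empty. The items present at the start form its *base*. The block comes with an integer random variable $v_X\in[0,b]$, its *value*, satisfying $\mathbb E[v_X]\ge\gamma$.

**Stable pairs.** A history *ends in the pair* $(X,W)$ if the present items are exactly the base of $X$, the block $X$, and a set $W$ of items pushed after $X$ was completed. Then $W$ consists of the top $|W|$ items. The pair is *$\delta$-stable* if no extension that keeps $W$ and the base of $X$ decreases $\Pr[W\text{ is clear}]$ by more than $\delta$.

**Stabilization.** Suppose that $W$ lies above a series of consecutively generated blocks, which are intact together with their bases. Suppose also that more than $1/\delta$ of these blocks are designated as *candidates*.

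Take the highest candidate $X$, and delete all items pushed after its completion except those of $W$. If $(X,W)$ is not $\delta$-stable, perform an extension that witnesses this, and repeat with the next candidate down. The extension keeps the base of $X$, so the lower candidates remain intact. Each failure decreases $\Pr[W\text{ is clear}]$ by more than $\delta$. The procedure therefore ends in a $\delta$-stable pair $(X,W)$ with $X$ a candidate, and the final height is at most the initial one.

Define
$$\theta_1=\frac1{8V},\qquad\theta_{2d}=\frac{\theta_d^2}{32V^2},\qquad L_1=3,\qquad L_{2d}=\frac{L_d^2}{\theta_{2d}^4}.$$

**Claim C.1.** *Let $d\le V$ be a power of two, and let $0<\delta\le1$. Take an $(S,\gamma,b)$-generator with $b+d\le V$, and an integer random variable $u\ge0$ with $\mathbb E[u]\le\gamma+(d+1)/4$.*

*Every history of height $h\le L-L_dS/\delta$ can be extended, keeping its present items, to a history of height at most $h+L_dS/\delta$ that ends in a $\delta$-stable pair $(X,W)$. Here $X$ is a new block of the generator, $|W|\le d$, and*
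$$\Pr\big[W\text{ is clear and }|W|+v_X>u\big]\ge\theta_d.$$

*Proof.* For $d=1$, generate $\lfloor1/\delta\rfloor+1$ blocks and push one item $i$. This adds at most $3S/\delta$ to the height. Stabilize $\{i\}$ with all blocks as candidates, and let $X$ be the resulting block.

Let $I$ indicate that $i$ is unselected. Then $\mathbb E[I+v_X-u]\ge3/4-1/2$, and $I+v_X-u\le V$. Hence $\Pr[I+v_X>u]\ge1/(4V)$. So one of the events
$$\{I=1\text{ and }1+v_X>u\},\qquad\{v_X>u\}$$
has probability at least $\theta_1$. In the first case take $W=\{i\}$. In the second, delete $i$ and take $W=\emptyset$, which is always clear and hence stable.

Now assume the claim for $d$. We prove it for $2d$. Write
$$\theta=\theta_d,\qquad\theta'=\theta_{2d},\qquad K=\frac{2V}{\theta},\qquad R=\Big\lceil\frac2{\theta'\delta}\Big\rceil.$$

*Step 1: bundles.* A *bundle* consists of $R$ consecutive blocks. Its value $\bar v$ is the largest integer such that at least $R/(4V)$ of its blocks have value at least $\bar v$. Fewer than $R/(4V)$ blocks have value above $\bar v$, so the average block value is at most $\bar v+1/4$. Bundles therefore form an $(RS,\ \gamma-\frac14,\ b)$-generator.

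*Step 2: libraries.* A *library* is a sequence of entries $(\bar X_j,W_j)$, where $\bar X_j$ is a bundle with value $\bar v_j$. Its first entry is a bundle with $W_1=\emptyset$. Its value is
$$z=\max\{|W_j|+\bar v_j:\ W_j\text{ was clear when entry }j\text{ was completed}\}.$$
As long as $\mathbb E[z]\le\gamma+d/4$, add an entry by applying the claim for $d$ to the bundle generator, with $z$ in place of $u$ and $\theta'$ in place of $\delta$.

Each new entry raises $z$ by at least one with probability at least $\theta$, and $z\le b+d\le V$. So the process stops with at most $1+V/\theta\le K$ entries. Libraries therefore form a $(KL_dRS/\theta',\ \gamma+\frac d4,\ b+d)$-generator.

*Step 3: joining two sets.* Apply the claim for $d$ to the library generator, with the given $u$ and with $\theta'$ in place of $\delta$. This is allowed because $\mathbb E[u]\le\gamma+d/4+(d+1)/4$ and $b+2d\le V$. Since $R\le3/(\theta'\delta)$ and $3K\le1/\theta'$, the room required is
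$$\frac{KL_d^2RS}{\theta'^2}\le\frac{L_{2d}S}{\delta}.$$
We obtain a $\theta'$-stable pair consisting of a library and a set $W'$, with $\Pr[W'\text{ is clear and }|W'|+z>u]\ge\theta$.

Let $\mathcal C_j$ be the event that $W'$ is clear at this moment and that $W_j$ was clear when entry $j$ was completed. Some entry always attains $z$. Hence there is an index $j$ such that $W=W_j\cup W'$ satisfies
$$\Pr\big[\mathcal C_j\text{ and }|W|+\bar v_j>u\big]\ge\theta/K.$$

*Step 4: restoring stability.* For a block $X$ in the bundle $\bar X_j$, let $\sigma_X=\Pr[\mathcal C_j\text{ and }|W|+v_X>u]$. By the definition of $\bar v_j$, the average of $\sigma_X$ over the bundle is at least $\theta/(4VK)=4\theta'$. So at least $\theta'R>1/\delta$ blocks have $\sigma_X\ge3\theta'$. Stabilize $W$ with these blocks as candidates, and let $(X,W)$ be the resulting $\delta$-stable pair.

Since entry $j$ was completed, no item of $W_j$ or of the base of $\bar X_j$ has been deleted. Since Step 3, no item of $W'$ or of the base of the library has been deleted. Both of these pairs were $\theta'$-stable. Thus the probability that $\mathcal C_j$ holds but $W$ is no longer clear is at most $2\theta'$. It follows that
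$$\Pr\big[W\text{ is clear and }|W|+v_X>u\big]\ge3\theta'-2\theta'=\theta_{2d}.$$
Finally, $|W|\le2d$, the initial items were kept, and stabilization did not increase the final height. This proves the claim. ∎

The recurrence for $\theta_d$ gives $\theta_d=32V^2(256V^3)^{-d}$. Consequently
$$\frac{\ln L_{2d}}{2d}\le\frac{\ln L_d}{d}+4\ln(256V^3),$$
so $\ln L_V=O(M\ln^2M)$. For a large enough constant $C$ we have $L\ge L_V$.

Apply Claim C.1 to the empty history, with $d=V$, $\delta=1$, $u=M$, and the $(1,0,0)$-generator that does nothing. It yields a set $W$ of more than $M$ top items that is clear with positive probability. This violates the rule of the game, and the contradiction proves Lemma 6.1. ∎

### C.3 Lower Bound in Theorem 1.3

Let $k$ be large, and put $L=\lfloor\log_2k\rfloor-1$. Let $M$ be the largest power of two allowed by Lemma 6.1, so that $M=\Omega(\log L/(\log\log L)^2)$. We translate the stack game into requests online.

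An item at level $\ell$ is a new page of size $2^\ell$, which is requested when the item is pushed. Present items have distinct levels, so the set $A$ of their pages satisfies $s(A)\le k-2$.

After each operation we request a new *filler* page. If $|A|<M$, its size is $1$. Otherwise its size is $k-s(A)+2^\ell\in[1,k]$, where $\ell$ is the level of the $M$-th item from the top.

In every round, the fractional solution sets $y=0$ on the requested page, $y=1/M$ on the other pages of $A$, and $y=1$ on all remaining pages. It is monotone within intervals.

It is also a convex combination of valid cache states, and hence satisfies (1). The only nontrivial case is a filler round with $|A|\ge M$. In that case, drop one uniformly random page among the top $M$, which frees enough space, and drop each other page of $A$ with probability $1/M$.

In such a round, any valid cache must omit pages of $A$ of total size at least $2^\ell$. The items below the top $M$ have total size less than $2^\ell$, so one of the top $M$ must have been evicted. A rounding scheme therefore plays the stack game, with eviction as selection.

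By Lemma 6.1, on some fixed input a page with $y_p=1/M$ is absent with probability greater than $1/4$. The scheme's factor is therefore greater than
$$\frac M4=\Omega\!\left(\frac{\log\log k}{(\log\log\log k)^2}\right).\qquad∎$$
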